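# A short proof of the finite candidate theorem for least quantile of squares regression lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider points in the plane with integer frequencies, not all on one vertical line. Carrizosa and Plastria (1995) proved that, for every quantile, some least quantile of squares line passes through two of the points or is an equidistance cutting line of three of them.

This note gives a short proof of their theorem, without any general position assumption. The only optimization involved is that of one affine function of one variable on one interval.

Their algorithm for all quantiles is also recovered, using only exchanges of neighbours in a list. For $n$ distinct points of total frequency $N$, it takes $O(n^3+N)$ operations and $O(n)$ space besides the output.

*Keywords:* Least median of squares regression; Least quantile of squares; Robust regression; Rotating calipers; Sweep-line technique

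## 1. Introduction

Let $P_i=(x_i,y_i)$, $i=1,\dots,n$, be points in $\mathbb R^2$, and let $r_i(a,b)=y_i-ax_i-b$ be the residual of $P_i$ with respect to the line $l_{a,b}=\{(x,y):y=ax+b\}$.

Rousseeuw (1984) proposed fitting the line that minimizes the median of the squared residuals. Other quantiles may be used in the same way (see Rousseeuw and Leroy, 1987). Exact algorithms rest on a reduction to finitely many candidate lines, which goes back to the three-point equioscillation property of Steele and Steiger (1986). Stromberg (1993) and Krivulin (1992) obtain reductions of this kind for multiple regression from the theory of Chebyshev approximation.

Carrizosa and Plastria (1995) established the planar result for all quantiles, allowing frequencies, collinear points and repeated abscissae. Their proof has three stages:

(a) An optimal subset of the data is reduced to at most three points by a theorem on convex minimax problems (Drezner, 1982).

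(b) An auxiliary maximal covering problem is attached to the active points.

(c) This problem is solved separately for one, two and three active points, with further subcases.

The purpose of this note is to replace all three stages by a single step. We take any strip, turn its two sides about two data points in a direction that does not widen it, and stop at the first contact with a data point.

Turning parallel supporting lines is the old idea of rotating calipers (Toussaint, 1983; Houle and Toussaint, 1988). Püttmann (2011) likewise treats minimax lines by elementary translations and rotations. What shortens the proof here is the stopping rule: *every* data point can stop the motion, whether or not the strip covers it. Carrizosa and Plastria call on an additional data point in their degenerate cases. Once such points are admitted from the start, these cases need no separate argument.

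## 2. Minquantile lines and their candidates

Suppose that the points $P_1,\dots,P_n$ are distinct and do not all have the same abscissa. Each $P_i$ has a positive integer frequency $w_i$. Write $W(I)=\sum_{i\in I}w_i$ and $N=W(\{1,\dots,n\})$. For $m=1,\dots,N$, let

$$Q_m(a,b)=\min_{I:\,W(I)\ge m}\ \max_{i\in I}r_i(a,b)^2,\qquad Q_m^*=\inf_{(a,b)\in\mathbb R^2}Q_m(a,b).$$

The terminology below is that of Carrizosa and Plastria (1995).

**Definition 1.** An *$m/N$-minquantile line* is a line $l_{a,b}$ with $Q_m(a,b)=Q_m^*$.

**Definition 2.** For distinct $i,j,k$ with $x_i\ne x_k$, the *equidistance cutting line* (e.c.l.) of $(P_i,P_j,P_k)$ is the line on which $r_i=-r_j=r_k$.

**Remark 1.** Put $u_i(a)=y_i-ax_i$, so that $r_i(a,b)=u_i(a)-b$. If $x_i\ne x_k$, then $u_i$ and $u_k$ agree only at

$$a_{ik}=\frac{y_k-y_i}{x_k-x_i}.$$

The e.c.l. therefore exists and is unique. Its slope is $a_{ik}$ and its intercept is $(u_i(a_{ik})+u_j(a_{ik}))/2$.

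A *candidate* is a triplet $((a,b),z,\alpha)$, with $\alpha=W(\{s:r_s(a,b)^2\le z\})/N$, of one of two kinds:

- $v_{ik}$, for $x_i\ne x_k$: the line $l_{a,b}$ joins $P_i$ and $P_k$, and $z=0$;
- $v_{ijk}$, for distinct $i,j,k$ with $x_i\ne x_k$: the line $l_{a,b}$ is the e.c.l. of $(P_i,P_j,P_k)$, and $z=r_i(a,b)^2$.

Denote the finite set of all candidates by $B$.

**Theorem 1** (Carrizosa and Plastria, 1995). *Let the data not all lie on one vertical line. For each $m\in\{1,\dots,N\}$, some $((a,b),z,\alpha)\in B$ satisfies*

(i) *$l_{a,b}$ is an $m/N$-minquantile line,*

(ii) *$z=Q_m^*$,*

(iii) *$\alpha\ge m/N$.*

**Proof.** Take any $(a_0,b_0)$ and a set $I$ attaining the minimum that defines $Q_m(a_0,b_0)$. Choose $p,q\in I$, possibly equal, such that

$$u_p(a)\le u_s(a)\le u_q(a)\quad\text{for all }s\in I \tag{1}$$

holds at $a=a_0$. Put $h(a)=(u_q(a)-u_p(a))/2$. Since $h(a_0)$ is half the difference of the residuals $r_q(a_0,b_0)$ and $r_p(a_0,b_0)$, we have $h(a_0)^2\le Q_m(a_0,b_0)$.

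The set of slopes

$$T=\{a_{ik}: i\in\{p,q\},\ 1\le k\le n,\ x_k\ne x_i\}$$

is finite and nonempty. Let $C$ be the closed interval reaching from $a_0$ to the nearest element of $T$ on each side. It is unbounded on a side with no such element, and equals $\{a_0\}$ if $a_0\in T$. Each inequality in (1) holds either on all of $\mathbb R$ or on a closed half-line that contains $a_0$ and ends at an element of $T$. Hence (1) holds throughout $C$. In particular, the affine function $h$ is nonnegative on the interval $C\ne\mathbb R$, so it attains its minimum over $C$ at an endpoint $\bar a\in T$.

Write $\bar a=a_{ik}$ with $\{i,j\}=\{p,q\}$, and put $\bar b=(u_p(\bar a)+u_q(\bar a))/2$ and $\bar z=h(\bar a)^2$. On the line $l_{\bar a,\bar b}$,

$$r_i=-r_j=r_k=\pm h(\bar a),\qquad r_s^2\le\bar z\quad\text{for all }s\in I.$$

Thus $(\bar a,\bar b)$ and $\bar z$ are the first two components of a candidate: of $v_{ik}$ if $\bar z=0$, and of $v_{ijk}$ if $\bar z>0$, since then $j\ne i,k$. This candidate has third component at least $W(I)/N\ge m/N$, and $\bar z\le h(a_0)^2\le Q_m(a_0,b_0)$.

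Now, among the candidates satisfying (iii), take one, $((a,b),z,\alpha)$, with least $z$. We have just shown that $z\le Q_m(a_0,b_0)$ for every $(a_0,b_0)$, and (iii) gives $Q_m(a,b)\le z$. This proves (i) and (ii). □

**Remark 2.** There is another short route to Theorem 1. One writes the Chebyshev problem for an optimal subset $I$ as a linear program in three variables, as in Krivulin (1992), and inspects the active constraints at an optimal vertex. This requires the vertex theorem of linear programming and a discussion of the ranks and signs of those constraints. It also requires a separate argument when $I$ lies on a vertical line, because the program then has no vertex. Applying calipers to the convex hull of $I$ meets the same exception, since that hull has no nonvertical edge. The proof above needs none of this, and it establishes along the way that an optimal line exists.

The exception does occur. Take $P_1=(0,0)$, $P_2=(0,2)$, $P_3=(1,0)$, with frequencies $3,3,1$, and let $m=6$. Starting from $l_{1,1}$, we have $I=\{1,2\}$, which determines no slope. The proof runs unchanged: $T=\{-2,0\}$, $C=[0,\infty)$ and $h\equiv1$. The uncovered point $P_3$ stops the motion at $v_{123}=((0,1),1,1)$.

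## 3. Computation of minquantile lines

Souvaine and Steele (1987) compute the least median of squares line by sweeping a dual arrangement with the help of a heap. Carrizosa and Plastria (1995) extend this sweep to all quantiles, and handle degeneracy by reversing whole blocks of concurrent lines.

We keep their three phases and their output: two tables of length $N$, where $\mathrm{MINQ}[m]$ is to hold an $m/N$-minquantile line and $Q[m]$ the value $Q_m^*$. Since each step of the sweep costs $O(n)$ anyway, a linear search can replace the heap. Block reversals are also unnecessary, because ties may be processed one pair at a time, in any order.

*Phase 1* (*Initialization*). Set all entries of $Q$ to $+\infty$. Let LIST contain $1,\dots,n$ in increasing lexicographic order of $(x_i,y_i)$.

*Phase 2* (*Exchanges*). Call $(i,k)$ *active* if $i$ immediately precedes $k$ in LIST and $x_i<x_k$. While an active pair exists, do the following.

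1. Select an active pair with least $a_{ik}$. Put $a=a_{ik}$ and $c=u_i(a)$.
2. Scan LIST forwards, visiting the indices $j$ with $u_j(a)\ge c$. Then scan it backwards, visiting those with $u_j(a)\le c$. At each visit, let $\mu$ be the total frequency visited so far in the current scan, including $w_j$, and let $z=(u_j(a)-c)^2/4$. If $z<Q[\mu]$, set
$$Q[\mu]\leftarrow z,\qquad \mathrm{MINQ}[\mu]\leftarrow\bigl(a,(c+u_j(a))/2\bigr).$$
3. Exchange $i$ and $k$ in LIST.

*Phase 3* (*Completion*). For $m=N-1,\dots,1$, if $Q[m+1]<Q[m]$, copy entry $m+1$ of each table into entry $m$.

**Example.** Carrizosa and Plastria use the points $(0,0)$, $(2,2)$, $(2,3)$, $(3,4)$, $(4,3)$, $(8,4)$, with frequencies $2,2,2,2,1,1$. The first pair selected is $(4,5)$, with $a=-1$ and $c=7$. The values $u_j(-1)$ are $0,4,5,7,7,12$.

The forward scan gives $(\mu,z)=(2,0),(3,0),(4,25/4)$. The backward scan gives $(1,0),(3,0),(5,1),(7,9/4),(9,49/4)$. LIST then becomes $(1,2,3,5,4,6)$.

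**Theorem 2.** *Under the assumptions of Section 2, the algorithm stops with $Q[m]=Q_m^*$ and with the coefficients of an $m/N$-minquantile line in $\mathrm{MINQ}[m]$, for every $m$.*

**Proof.** Say that LIST is *sorted at $a$* if the values $u_j(a)$ are nondecreasing along it. Initially it is sorted at every sufficiently negative $a$. Suppose that it is sorted at $a'$, and let $i$ immediately precede $k$. If $(i,k)$ is not active, then $u_k-u_i$ is nondecreasing. If it is active, then $u_k-u_i$ decreases and vanishes at $a_{ik}\ge a'$. Hence LIST is still sorted at the slope selected in step 1, and remains so when the two tied entries are exchanged. By induction, it is sorted during every scan.

An exchange alters the relative order of one pair only, and that pair never becomes active again. So Phase 2 terminates. At its end the abscissae are nonincreasing along LIST, so every pair with $x_i<x_k$ has been selected exactly once.

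When a scan visits $j$, all indices $s$ visited so far have $u_s(a)$ between $c$ and $u_j(a)$. Their squared residuals from the line in step 2 are therefore at most $z$. It follows that

$$Q_m(\mathrm{MINQ}[m])\le Q[m]\quad\text{whenever }Q[m]<+\infty. \tag{2}$$

Phase 3 preserves (2), because $Q_m\le Q_{m+1}$.

Next, consider a candidate $v_{ijk}=((a,b),z,\alpha)$; for $v_{ik}$, read $j=i$. By Remark 1, $r_s(a,b)^2\le z$ exactly when $u_s(a)$ lies between $u_i(a)$ and $u_j(a)$. When the pair $\{i,k\}$ is selected, one of the two scans visits $j$. At the last index in that scan with value $u_j(a)$, it computes this $z$, with $\mu=\alpha N$. Thus $Q[\alpha N]\le z$ after Phase 2.

Applying this to the candidate of Theorem 1 gives $Q[m]\le Q_m^*$ after Phase 3. Together with (2), this proves the theorem. □

**Theorem 3.** *The algorithm uses $O(n^3+N)$ arithmetic operations and comparisons, and $O(n)$ space besides the two output tables.*

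**Proof.** Phase 1 costs $O(n\log n+N)$ and Phase 3 costs $O(N)$. Phase 2 has at most $n(n-1)/2$ iterations, each costing $O(n)$. Apart from the data and the tables, only LIST and a constant number of variables are stored. □

**Remark 3.** Carrizosa and Plastria state their bounds as $O(n^3)$ time and $O(n)$ space, without a separate charge for the tables of length $N$. Theorem 3 gives the same bounds with this charge made explicit. The two statements coincide when $N=O(n)$.

## 4. Concluding remarks and extensions

The construction in the proof of Theorem 1 uses the frequencies only to choose $I$. It shows that any nonvertical strip containing data points can be replaced by the strip of a candidate that is no wider, measured vertically, and still contains those points. Theorem 1 therefore also holds for positive real weights and any real threshold $0<m\le N$.

The minimum scale line of Carrizosa and Plastria (1995) is selected from the tables $Q$ and MINQ, so it can be obtained from the algorithm above without change.

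The proof depends on the slope being a single real parameter, and no claim is made here about multiple regression.
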